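# The effect of random split-points on random forests: exact bias and limit law

Claude

*Autonomous unpublished manuscript*

**Abstract** We study regression forests in which each node is split at the best of *nsplit* random split-points per variable. Extremely randomized trees are the case *nsplit* = 1. The same outcomes choose the splits and form the predictions, and there may be polynomially many noisy variables. For a smooth target with $s$ strong variables and a growing node size, we derive the leading bias, the equivalent kernel and the normal limit of the forest at a point. The first-order bias of the trees cancels, and the forest attains the rate $n^{-4/(4+s)}$. The remaining bias is not that of a kernel smoother. It is an explicit nonlinear differential operator applied to the target. For additive targets it has the usual sign when $s=1$, vanishes when $s=2$, and has the opposite sign when $s\ge3$. The limiting variance depends only on the noise level, the node size, $s$ and *nsplit*. A companion bound shows that the forest is minimax, up to logarithms, over smooth monotone targets.

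**Keywords** Asymptotic normality · Coupling · Equivalent kernel · Extremely randomized trees · Split-point

## 1 Introduction

A random forest (Breiman 2001) averages trees whose nodes are split so as to make the daughters homogeneous. CART splitting (Breiman et al. 1984) examines every split-point. A popular alternative draws *nsplit* split-points at random for each variable and keeps the best. Extremely randomized trees (Geurts et al. 2006) use one per variable. Ishwaran (2015) studied the general rule and recommended it as a way to save computation without losing adaptivity. He also called for a theory of forests whose splits depend on the outcome.

For a classical smoother, such a theory consists of a leading bias, an equivalent kernel and a normal limit. Published results of this kind for forests concern splits that ignore the outcome. Arlot and Genuer (2014) showed that averaging purely random trees improves the order of the bias. Mourtada et al. (2020) proved that Mondrian forests attain the second-order minimax rate in the full dimension $p$. Cattaneo et al. (2023) obtained their bias expansion and limit law.

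Less is known under adaptive splitting. Consistency for CART splitting was studied by Scornet et al. (2015), Chi et al. (2022) and Klusowski and Tian (2024). Blum et al. (2023) proved consistency for the rule considered here. Xu et al. (2026) obtained pointwise minimax rates, up to logarithms, for a CART tree and smoothness at most one. A single honest tree cannot beat the integrated rate $n^{-2/(2+s)}$, even for a linear target (Tan et al. 2022). The normal limits of Mentch and Hooker (2016) and Wager and Athey (2018) rely on subsampling and do not identify the bias. Lin and Jeon (2006) viewed forests as adaptive neighbor methods whose nodes are narrow in the important directions. The preprint *Refit or average?* (2026) examines a boundary effect for *nsplit* = 1, a linear target and an infinite sample.

In this paper we give the classical description for forests with random split-points. We first construct a limiting tree that depends only on $s$ and *nsplit* (Theorem 1). Our main result (Theorem 2) expresses the bias, kernel and limit law of the forest in terms of this tree. No sample splitting or subsampling is used, and splits are not forced to be balanced. Theorem 3 gives the minimax bound. Proofs are in the Appendix.

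### 1.1 A simple illustration

For a linear target, exhaustive splitting with an infinite sample always cuts at a midpoint (Ishwaran 2015, Example 1). All trees then use the same dyadic grid. If terminal nodes have width $h$, their average still has bias of order $h$. Random split-points remove the grid, and we will see that the bias drops to order $h^2$.

Now take the convex target $f(x)=e^{x_1}+\cdots+e^{x_s}$. A symmetric local average overestimates it. However, adaptive nodes are wider where $f$ is flatter, so the forest weights lean toward smaller values of $f$. This second effect also has order $h^2$. Theorem 2 shows that the total bias is a positive multiple of
$$\Big(\frac2s-1\Big)h^2 .$$
With two strong variables the effects cancel. With three or more, the forest underestimates the convex target.

## 2 Regression forests with random split-points

The learning data $(\mathbf X_i,Y_i)_{i\le n}$ are i.i.d., $\mathbf X_i$ is uniform on $[0,1]^p$, and
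$$Y_i=f(X_{i,1},\dots,X_{i,s})+\varepsilon_i .$$
The first $s$ variables are *strong* and the others are *noisy*. The forest is not told which are which. The number $s$ is fixed and $p\le n^{A}$ for a fixed $A$. Given $\mathbf X_i$, the error is centered and uniformly sub-Gaussian, with variance $\sigma^2(X_{i,1},\dots,X_{i,s})$ for a continuous $\sigma$. Binary outcomes are allowed, so two-class Gini splitting is included.

### 2.1 The splitting rule

Fix $K=\textit{nsplit}\ge1$ and let $k=k_n$ be the node size parameter.

**Definition 1** A node with at most $k$ cases is terminal. In any other node, draw $K$ independent uniform split-points on each of its $p$ sides. Among these *candidates*, discard those with an empty daughter and split at the one maximizing
$$\hat\Gamma=\frac{\sqrt{N_LN_R}}{N_L+N_R}\,\big|\overline Y_R-\overline Y_L\big| .$$
Ties are broken in a fixed order, and the node is terminal if no candidate remains. A tree predicts the mean outcome in the terminal node. The forest predictor $\hat f$ is the expectation of this prediction over the random split-points.

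Here $N_L,N_R$ and $\overline Y_L,\overline Y_R$ are the daughter sizes and means. Since $\hat\Gamma^2$ is the decrease in impurity, this is weighted variance splitting with *mtry* $=p$.

We fix the strong coordinates $x\in(0,1)^s$ of a test case and draw its noisy coordinates uniformly, independently of the data. The prediction is written $\hat f(x)$. Throughout, for a fixed $\epsilon>0$,
$$n^{2/(2+s)+\epsilon}\le k\le n^{1-\epsilon},\qquad h=(k/n)^{1/s}.\tag{1}$$

### 2.2 Conditions on the target

A *box* $t$ is a product of $s$ intervals. Write $\ell_j$ for its side lengths, $L=L(t)$ for the largest one, and $|t|$ for its volume. Let $d(t)$ be the distance from $x$ to its boundary.

A *cut* $\xi=(j,u)$ divides side $j$ in proportions $u$ and $1-u$. The daughter containing $x$ is $t^\xi$. If $m_L,m_R$ are the averages of $f$ over the daughters, the *gain* of the cut is
$$\Gamma(\xi)=\sqrt{u(1-u)}\,|m_R-m_L| .$$

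The following conditions involve only the $sK$ strong candidates. In (A2) and (A3), the constants $C,\gamma_0>0$ are the same for all boxes $t\subset[0,1]^s$ containing $x$.

- **(A1)** $f$ is Lipschitz. Near $x$ it has $\alpha$-Hölder second derivatives for some $0<\alpha\le1$, and $\partial_jf(x)\ne0$ for all $j\le s$.
- **(A2)** The largest gain is at most $zL(t)$ with probability at most $Cz^2$, for all $z>0$.
- **(A3)** If $sK>1$ and any one candidate is removed, the largest remaining gain falls in any given interval of length $\delta$ with probability at most $C(\delta/d(t))^{\gamma_0}$.

Condition (A2) is a quantitative form of the probabilistic impurity decrease condition of Blum et al. (2023). Condition (A3) excludes flat stretches of the splitting criterion.

**Proposition 1** *Assume (A1). Then (A2) and (A3) hold in each of these cases.*

*(a) $f$ is $C^1$, $\sup|\partial_jf|<2\inf|\partial_jf|$ for each $j$, and $K\ge1$.*

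*(b) $f$ is analytic on the closed cube, $\partial_jf$ has no zero on the section $\{z:z_j=x_j\}$ for each $j$, and $K\ge K_0(f,x)$. If no $\partial_jf$ vanishes on the cube, then $K_0=1$.*

*(c) $f$ is a polynomial of total degree $q$ in which each $z_j^q$ has a nonzero coefficient, and $K\ge2q$.*

Case (b) covers every additive analytic target at almost every point. Case (c) shows that *nsplit* = 10 covers almost every polynomial of degree at most five, at almost every point.

### 2.3 The canonical tree

Take the target $y_1+\cdots+y_s$ on a box $t\subset\mathbb R^s$ and the test point $0$. Split at the candidate with the largest gain, which is now $\Gamma(j,u)=\frac12\ell_j\sqrt{u(1-u)}$. Stop when the volume is at most $1$. We call the sequence of nodes containing $0$ the *canonical path*. Let $W^0(t)$ be the expected average of the target over its terminal node.

Noise acts on a tree through the terminal mean, and also by changing the winner when two candidates are nearly tied. To describe the second effect, fix a node $t$ and a level $g>0$. Let $F_j$ be the distribution function of the gain of one candidate on side $j$. Let $\Xi(g)$ be the finite set of cuts with gain $g$, and put
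$$H(g)=\prod_jF_j(g)^K,\qquad r(\xi)=\frac{K}{F_j(g)\,|\partial_u\Gamma(\xi)|}\quad\text{for }\xi=(j,u)\in\Xi(g).$$
Let $\psi_\xi$ equal $-\sqrt{(1-u)/u}$ on the left daughter, $\sqrt{u/(1-u)}$ on the right daughter, and $0$ outside $t$. Define the function
$$\kappa_t=\frac1{2|t|}\int H(g)\sum_{\xi\ne\xi'\in\Xi(g)}r(\xi)r(\xi')\Big(1-\frac{\mathbf 1_{\{j=j'\}}}K\Big)\big[W^0(t^\xi)-W^0(t^{\xi'})\big](\psi_\xi-\psi_{\xi'})\,dg.\tag{2}$$

**Theorem 1** *For each $R\ge1$, the list of nodes of volume at most $R$ on the canonical path converges in total variation as $d(t)\to\infty$. Under the limit, let $\tau$ be the terminal node and let $\mu$ be the mean counting measure of the nonterminal nodes. Then*
$$\kappa=\mathbb E\Big[\frac{\mathbf 1_\tau}{|\tau|}\Big]+\int\kappa_t\,\mu(dt)\tag{3}$$
*belongs to $L^1\cap L^2(\mathbb R^s)$ and has integral one. The constants*
$$m_{s,K}=\tfrac1{12}\,\mathbb E\,\ell_1(\tau)^2,\qquad v_{s,K}=\int\kappa^2$$
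*are finite and positive.*

## 3 Bias, variance and rate of the forest

### 3.1 The main result

Let $\Lambda=|\partial_1f\cdots\partial_sf|^{1/s}$. Define the rescaled features $\mathbf y_i\in\mathbb R^s$ and the function $B$ by
$$y_{i,j}=\frac{\partial_jf(x)}{\Lambda(x)}\cdot\frac{X_{i,j}-x_j}{h},\qquad B=m_{s,K}\sum_{j=1}^s\partial_j\Big(\frac{\Lambda^2}{\partial_jf}\Big).\tag{4}$$

**Theorem 2** *Assume (A1)–(A3). There is a $c>0$ such that, for every sequence $k$ satisfying (1),*
$$\hat f(x)-f(x)=h^2B(x)+\frac1k\sum_{i=1}^n\kappa(\mathbf y_i)\,\varepsilon_i+o_p(k^{-1/2})+O_p(h^{2+c}).\tag{5}$$
*If $\sqrt k\,h^{2+c}\to0$, and in particular if $k=O(n^{4/(4+s)})$, then*
$$\sqrt k\,\big(\hat f(x)-f(x)-h^2B(x)\big)\xrightarrow{d}\mathrm N\big(0,\ \sigma^2(x)\,v_{s,K}\big).$$

Taking $k\asymp n^{4/(4+s)}$ gives an error of order $n^{-2/(4+s)}$, with no logarithm and no dependence on $p$. If $k=o(n^{4/(4+s)})$, the limit is centered at $f(x)$ itself. It then yields confidence intervals, given $s$ and a consistent estimate of $\sigma(x)>0$.

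*Remark 1* The first term of (3) is the limit of the usual forest weights. The second is the response of the splits to the noise. Both enter (5) at the scale $k^{-1/2}$.

*Remark 2* Every tree prediction is bounded by $\max_i|Y_i|=O_p(\sqrt{\log n})$. Theorem 2 therefore also holds for a finite forest with $\textit{ntree}\ge n$.

### 3.2 Additive targets

If $f(x)=\sum_jf_j(x_j)$, then $\partial_j\Lambda^2=(2/s)\Lambda^2f_j''/f_j'$, and (4) becomes
$$B=m_{s,K}\Big(\frac2s-1\Big)\Lambda^2\sum_{j=1}^s\frac{f_j''}{(f_j')^2}.$$
This is the sign change described in Sect. 1.1. When $s=2$, formula (4) reduces for any target to
$$B=2m_{2,K}\,\mathrm{sign}(\partial_1f\,\partial_2f)\,\partial_1\partial_2f .$$
Only the interaction contributes. Taking $k$ slightly larger than $n^{2/3}$ in Theorem 2 gives the following.

**Corollary 1** *Let $s=2$ and let $f$ be additive and satisfy (A1)–(A3). There is a $\delta>0$ such that $k\asymp n^{2/3+2\delta}$ gives $\hat f(x)-f(x)=O_p(n^{-1/3-\delta})$.*

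A smoother with a nonnegative symmetric kernel has error of order at least $n^{-1/3}$ for a strongly convex bivariate target. The forest also has nonnegative weights, but its adaptive splits take it past this rate.

### 3.3 A minimax bound

Let $\mathscr F_M$ be the class of targets for which $|f|$, $\|\nabla f\|$ and the Lipschitz constant of $\nabla f$ are at most $M$, and $|\partial_jf|\ge1/M$ on the cube for all $j\le s$. These targets need not satisfy (A3).

**Theorem 3** *Let $K\ge1$ and $k\asymp n^{4/(4+s)}$. Uniformly for $x$ in a compact subset of $(0,1)^s$,*
$$\sup_{f\in\mathscr F_M}\mathbb E\big(\hat f(x)-f(x)\big)^2\le C(\log n)^C\,n^{-4/(4+s)} .$$

For large $M$ the class contains a $C^2$ neighborhood of a linear function. Under Gaussian noise, no estimator can therefore improve the exponent (Stone 1980).

## 4 Discussion

Random split-points do more than save computation. They smooth the partition enough for the first-order bias to cancel, while the comparison of candidates still finds the strong variables. The value of *nsplit* enters the limit only through $m_{s,K}$ and $\kappa$. The form of the bias comes from adaptivity: node widths are inversely proportional to the slopes, and their variation in space contributes at the same order as the curvature.

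The results assume uniform features, *mtry* $=p$, and an interior point at which no strong partial derivative vanishes. Condition (1) keeps the signal above the noise down to the terminal nodes. Fully grown trees, where noise-driven end-cut splits become important, are not covered.

## Appendix: Proofs

Reflect coordinates so that $\partial_jf(x)>0$, and let $n$ be large. Positive constants $C,c$ may change from line to line and do not depend on $n,k,p$. We write $\lesssim$ for inequality up to a constant. The symbols $\lesssim_*$ and $O_*$ also allow a power of $\log n$.

Fix a small $r_0$ such that the cube of radius $r_0$ about $x$ lies in the neighborhood of (A1), and $\sup\partial_jf\le\frac32\inf\partial_jf$ on it. Boxes inside this cube are *local*.

A *population path* follows the test point, splits at the strong candidate with the largest $\Gamma$, and stops at the first node $\tau$ with $|\tau|\le h^s$. A *linear path* is a population path for a linear target. Put $b_j=\Lambda/\partial_jf$. After coordinate $j$ is centered and divided by $hb_j(x)$, the linear path for the tangent at $x$ is the canonical path. A cut is *within $\delta$* if its hyperplane is within $\delta$ of the test point.

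Lemmas 1–3 show that paths have controlled shapes and forget their starting box. Lemma 4 finds the bias, and Lemmas 5–6 add the noise.

### Gains and paths

Let $\bar f(u)$ be the average of $f$ over the section of $t$ at relative position $u$ on side $j$. Integration by parts and differentiation give
$$\Gamma(j,u)=\tfrac12\ell_j\sqrt{u(1-u)}\;|\langle\partial_jf\rangle|,\tag{6}$$
$$\partial_u\Gamma^2=(m_R-m_L)\big(m_L+m_R-2\bar f(u)\big).\tag{7}$$
Here $\langle\cdot\rangle$ is the average over $t$ with a weight that is linear on each daughter, maximal at the cut, and zero at both ends of side $j$. Setting the last factor in (7) to zero gives the split-point equation of Ishwaran (2015, Theorem 1).

An *$\eta$-tie* occurs if two candidates have gains within a factor $1+\eta$.

**Lemma 1** *Consider a local box, or any box for a linear target with nonzero slopes. Then $\Gamma(j,\cdot)$ is unimodal with maximum $M_j\asymp\ell_j$, and its distribution function satisfies*
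$$F_j'(g)\asymp\frac{g}{M_j\sqrt{M_j^2-g^2}}\quad(0<g<M_j),\qquad F_j(g)\asymp\min(1,g/\ell_j)^2 .$$
*For $\eta\le1/2$ and any $g_0>0$, given that all gains are at most $g_0$, an $\eta$-tie has probability $\lesssim\eta\log(1/\eta)$. Given instead the position of one candidate, it has probability $\lesssim\eta^{1/2}$.*

*Proof* The derivatives of $m_L$ and $m_R$ lie between $\frac12\inf\bar f'$ and $\frac12\sup\bar f'$. Since $\sup\bar f'<2\inf\bar f'$, the last factor in (7) has derivative $\asymp-\ell_j$. The first factor is $\asymp\ell_j$. Hence $\partial_u\Gamma^2\asymp\ell_j^2(u^*-u)$ for some $u^*\in(0,1)$, and $M_j^2-\Gamma^2\asymp\ell_j^2(u-u^*)^2$. The formulas follow.

Given that all gains are at most $g_0$, the candidates remain independent. Each log-gain has density $\lesssim1+|w-\log M_j|^{-1/2}$ at $w$. Its probabilities $p_a$ on a grid of intervals of length $\eta$ therefore satisfy $\max_ap_a\lesssim\eta^{1/2}$ and
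$$\sum_ap_a^2\lesssim\eta+\sum_{1\le a\le1/\eta}\eta/a\lesssim\eta\log(1/\eta).$$
Tied log-gains lie in equal or adjacent intervals. Cauchy–Schwarz gives the first tie bound, and the bound on $\max_ap_a$ then gives the second. □

**Lemma 2** *Consider a path of boxes satisfying (A2), stopped at volume at most $h^s$. Suppose each winner is a strong candidate whose gain is within $\rho_0$ of the largest, where $\rho_0/h$ is sufficiently small. The following hold uniformly in the starting box.*

*(i) For each $r$, the number of nonterminal nodes with $r<L\le2r$ has exponential tails. So does the number with $r<|t|\le2r$.*

*(ii) Let $\delta\ge\rho_0$. A step makes a cut within $\delta$ with conditional probability $\lesssim\delta/L$. The probability of any such cut while $L>r$ is $\lesssim\delta/r$.*

*(iii) $\mathbb P\{|\tau|\le zh^s\}\lesssim z$, if the starting box is nonterminal.*

*(iv) For a local population path or a linear path whose starting sides are all at least $h$, $\mathbb P\{L(\tau)>Rh\}\lesssim R^{-7/2}$.*

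*Proof* (i) With probability at least $1/2$ the winner has gain at least $cL$. By (6), it then has $\ell_j\gtrsim L$ and $u(1-u)\gtrsim1$. Both the volume and the sum of the sides shrink by a fixed factor.

(ii) If a candidate on side $j$ wins, all gains are at most $C\ell_j+\rho_0$. This restricts only the candidates on other sides. The one-step probability is therefore
$$\lesssim\sum_j\min(1,\delta/\ell_j)\min\big(1,(\ell_j+\delta)^2/L^2\big)\lesssim\delta/L .$$
Sum over dyadic values of $L$, using (i).

(iii) At a node $t$, some candidate has a daughter of volume at most $zh^s$ with probability $\lesssim zh^s/|t|$. Sum over dyadic volumes.

(iv) Let $R\ge2$ and $y\le h$. Call a step *$(j,y)$-thin* if some side other than $j$ exceeds $Rh$ and all gains are at most $C\sqrt{y\ell_j}$. By (6), any step that reduces side $j$ to at most $y$ while another side exceeds $Rh$ is thin. By Lemma 1, a step is thin with probability $\lesssim\min\{(y/Rh)^2,\ y/L\}$. By (i), the expected number of such steps from any starting box is
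$$\lesssim(y/Rh)^2\log(Rh/y).\tag{8}$$

If $L(\tau)>Rh$, the set $J$ of sides of $\tau$ shorter than $h$ is nonempty and $\prod_{j\in J}\ell_j/h\le1/R$. If one of these sides is shorter than $h/R$, keep only that side and set $y_j=h/R$. Otherwise round each $\ell_j$ up to a dyadic fraction $y_j$ of $h$. There are $O(\log^sR)$ possible choices, and each has $\prod_{j\in J}y_j/h\le2^s/R$.

The last cuts on the sides in $J$ occur at distinct steps, and these steps are $(j,y_j)$-thin. Sum over their possible orders and multiply the bounds (8), using the Markov property. The total is $\lesssim R^{-4}\log^{2s}R$. □

When $\rho_0=0$, parts (i) and (ii) also hold without stopping.

**Lemma 3** *Let $h\le r\le R$. Suppose all faces of two boxes are at distance at least $R$ from the test point, except possibly one common face at distance at most $r$. Two linear paths with the same target, started from these boxes, can be coupled to have the same nodes of volume at most $r^s$ with probability at least $1-C(r/R)^\gamma$, for a fixed $\gamma>0$.*

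*If $R\le1$, the same holds for a local population path and a linear path for the tangent at the test point.*

*Proof* We use a Doeblin coupling and ignore stopping. Call all faces except the given common one *free*. Proceed in rounds. At the start of a round, let $D$ be the least distance to a free face of either node, and suppose $D>Cr$.

First run each path until $L\le D$. By Lemma 2(ii), for a small fixed $a>0$, with probability at least $1/2$ neither path makes a cut within $aD$. All free faces are then at distances in $[aD,D]$.

Next take one step for each free face. Consider the outcomes in which these faces are replaced, in a fixed order, by cuts at distances in $[aD/4,aD/2]$. Each such cut has gain $\gtrsim D$, so it wins with probability bounded below. The two resulting laws thus have a common component of mass bounded below. Each round can therefore be coupled to end in a common node with probability at least $c$. All sides of this node exceed $r$, and we continue the paths together.

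Let $D'$ be the value of $D$ after a round. Apply Lemma 2(ii) to the first stage and to each of the at most $2s$ further steps. This gives $\mathbb P\{D'\le zD\mid\text{past}\}\lesssim z^{1/(2s+1)}$. Hence $\mathbb E[(D/D')^{c}\mid\text{past}]\le C$ for a small $c$. The probability that $N$ rounds all fail, or that $D$ falls below $Cr$ during them, is
$$\lesssim(1-c)^N+C^N(r/R)^c.$$
Take $N$ to be a small multiple of $\log(R/r)$.

For the second statement, run the population path until $L\le\sqrt{rR}$. Except with probability $O((r/R)^{1/4})$, it makes no cut within $r(R/r)^{1/4}$. From then on, share its candidates with a linear path started at the same node. By (6), their gains agree up to a factor $1+O(L)$. Lemmas 1 and 2(i) bound the probability that they ever part by $C(rR)^{1/4}\le C(r/R)^{1/4}$. Now apply the first statement and decrease $\gamma$. □

**Proof of Theorem 1** Convergence follows from Lemma 3 with $h=1$. The bounds of Lemma 2 pass to the limit. Thus $\mathbb EL(\tau)^3<\infty$ and $\mathbb E|\tau|^{-1/2}<\infty$. This handles $m_{s,K}$ and shows that the first term of (3) is a probability density in $L^2$.

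We record one further property. Start from a large cube and choose the test point uniformly in it. Given the tree, the point is uniform in its terminal node. Letting the cube grow shows that
$$\text{given the sides of }\tau,\text{ the origin is uniformly placed in }\tau.\tag{9}$$

Let $I(t)$ be the least $z\ge2$ such that $\ell_i/\ell_j\le z$ and $|\log(\ell_i/\ell_j)|\ge1/z$ for all $i\ne j$. We claim that, for $R,z\ge1$,
$$\mu\{R<|t|\le2R,\ I(t)>z\}\lesssim z^{-c}.\tag{10}$$
Put $r=R^{1/s}$ and $w=z^{1/s}$. Except with probability $O(1/w)$, there is no cut within $r$ while $L>wr$, and no cut within $wr$ while $L>w^2r$.

On this event, every node with $R<|t|\le2R$ has $L\le wr$, and hence side ratios at most $z$. Moreover, all its faces were made at steps with $r<L\le w^2r$. The expected number of those steps is $O(1+\log z)$. Each puts the new side within a factor $e^{1/z}$ of another side with probability $O(1/z)$. Lemma 2(i) and Cauchy–Schwarz now give (10).

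By Lemma 1, the weights in (2) satisfy
$$H(g)r(\xi)r(\xi')\lesssim L^{-2}(1-g/M_j)^{-1/2}(1-g/M_{j'})^{-1/2}.$$
The quantity $\omega=\|\psi_\xi-\psi_{\xi'}\|_2/|t|^{1/2}$ is at most $2$. If $j=j'$, the two positions are $u$ and $1-u$, and $\omega\lesssim|1-2u|^{1/2}\lesssim(1-g/M_j)^{1/4}$. Consequently
$$\int_0^{g_0}H(g)\sum_{\xi\ne\xi'}r(\xi)r(\xi')\,\omega\,dg\lesssim g_0L^{-2}\log I(t).\tag{11}$$
Since $|W^0(t^\xi)|\lesssim L$, we get $\|\kappa_t\|_2\lesssim|t|^{-1/2}\log I(t)$ and $\|\kappa_t\|_1\lesssim\log I(t)$. By (10), the integrals defining the second term of (3) converge absolutely in $L^2$.

If $I(t)\le|t|^{1/s}$, all sides of $t$ are at least $1$. By Lemma 2(iv), $|W^0(t^\xi)|\lesssim1$ unless the cut creates a side shorter than $1$, and that forces $g\le\sqrt L$. For such nodes (11) gives $\|\kappa_t\|_1\lesssim L^{-1/2}\log I(t)$. Together with (10), this proves absolute convergence in $L^1$. Each $\psi_\xi$ has integral zero, so $\int\kappa=1$ and $v_{s,K}>0$. □

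### The bias in a local box

For a local box $t\ni x$, let $W(t)$ be the expected average of $f-f(x)$ over the terminal node of the population path from $t$. The proof below moves the test point by slowly deforming the partition. Deformations of this kind are familiar from proofs of translation invariance for Gibbs processes (Richthammer 2007).

**Lemma 4** *If $\eta=h/d(t)$ is below a small constant, then*
$$W(t)=h^2B(x)+O_*\big(h\eta^{1+c}+h^{2+\alpha/4}\big).$$
*If $\nabla f$ is only Lipschitz, then $W(t)=O_*(h\eta)$.*

*Proof* Fix $j$. For a test point $z$, let $a_-$ and $a_+$ be its distances to the lower and upper faces of its terminal node in direction $j$. Put
$$\varphi_1=(a_+-a_-)/2,\qquad\varphi_2=a_+a_-/2,\qquad A_q(z)=\mathbb E\varphi_q\quad(q=1,2).$$
In a fixed tree, $\varphi_2$ vanishes at both ends of each node and has derivative $\varphi_1$ in $z_j$. Therefore
$$A_2(x+he_j)-A_2(x)=\int_0^hA_1(x+ve_j)\,dv.\tag{12}$$
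By (9), the means of $\varphi_q$ under the rescaled canonical limit are $A_1^\infty=0$ and $A_2^\infty(z)=m_{s,K}h^2b_j(z)^2$.

Let $x'=x+ve_j$ with $0\le v\le h$, and put $D_i=b_i(x')/b_i(x)$. Then $D_i=1+O(h)$ and $\prod_iD_i=1$. We will show that
$$A_q(x')-D_j^qA_q(x)=O_*(h^qE),\qquad E=\eta^{1+c}+h^{1+\alpha/4}.\tag{13}$$
The argument also applies to a Lipschitz gradient, with $\alpha=0$.

*Step 1: the deformation.* Write $d=d(t)$. Define an increasing map $T_i$ of side $i$ of $t$ onto itself by
$$T_i(z)=x_i'+D_i(z-x_i)\quad\text{for }|z-x_i|\le d/2,$$
with linear interpolation to the fixed endpoints. Let $T=(T_1,\dots,T_s)$. It moves points by $O(h)$ and has slopes $1+O(\eta)$. By (6), applying $T$ to a box and a cut changes the gain by a factor $1+O(\eta)$.

On the central cube of radius $d/2$, the map is affine and preserves volume. There, for $|z-x|\lesssim L$,
$$\frac{D_i\,\partial_if(Tz)}{\partial_if(z)}=\frac{\Lambda(x')}{\Lambda(x)}\cdot\frac{\partial_if(Tz)\,\partial_if(x)}{\partial_if(x')\,\partial_if(z)}=\frac{\Lambda(x')}{\Lambda(x)}\big(1+O(hL^\alpha)\big).$$
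The last step uses $Tz=z+ve_j+O(hL)$ and the Hölder continuity of $\nabla\log\partial_if$.

Put $r_1=\min(d/2,h^{1/4})$. Call a step of the path of $x$ *early* if $L>r_1$, and *late* otherwise. At a late step, $T$ multiplies all gains by a common factor, up to a relative error $O(\eta')$, where $\eta'=h^{1+\alpha/4}$.

*Step 2: the coupling.* Couple the paths of $x$ and $x'$ so that the second is the image of the first under $T$ for as long as possible. At late steps, the candidates can be matched exactly. At early steps, their densities agree up to a factor $1+O(\eta)$. A maximal coupling then mismatches them with probability $O(\eta)$, conditionally on either list of candidates.

A *failure* is a mismatch or a difference of winners. After the first failure, run the paths independently. With matched candidates, different winners require an $O(\eta)$-tie in both lists at an early step, or an $O(\eta')$-tie at a late step.

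By Lemma 1, failure at a given step has conditional probability $O_*(\eta)$ or $O_*(\eta')$, even given that the step is thin. The expected number of steps is $O(\log n)$. Failure can therefore be inserted as one more factor in the union bound proving Lemma 2(iv). For either path,
$$\mathbb P\{\text{early failure}\}\lesssim_*\eta,\qquad\mathbb P\{\text{early failure},\ L(\tau)>Rh\}\lesssim_*\eta R^{-7/2}.\tag{14}$$
The same bounds hold for late failure, with $\eta'$ in place of $\eta$.

*Step 3: no failure or late failure.* Suppose one path stops before any failure. If the current node of the first path lies in the central cube, both stop together and the value of $\varphi_q$ is multiplied by exactly $D_j^q$. Otherwise the stopped node has $L\gtrsim d$, and both values of $\varphi_q$ are $O(L^q)$. By Lemma 2(iv), this case contributes $O(h^q\eta^{3/2})$ to (13).

Since $A_q^\infty(x')=D_j^qA_q^\infty(x)$, it remains to bound $\mathbb E[\varphi_q-A_q^\infty;\ \text{failure}]$ for each path separately. Late failure contributes $O_*(h^q\eta')$, by (14).

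*Step 4: early failure.* Put $\delta=h\eta^{-1/8}$ and $\delta'=r_1\eta^{1/16}$. Since $h\le\eta$, we have $\delta/\delta'\lesssim\eta^{9/16}$.

Suppose the node just after failure has all faces at distance at least $\delta$. Lemma 3 and the third moment from Lemma 2(iv) show that the conditional mean of $\varphi_q$ is $A_q^\infty+O(h^q\eta^c)$. This case contributes $O_*(h^q\eta^{1+c})$.

Otherwise there are two possibilities.

- An earlier cut was within $\delta'$. This has probability $O(\eta^{1/16})$, and a subsequent early failure has conditional probability $O_*(\eta)$.
- All sides at the failing step are at least $\delta'$, and a candidate is within $\delta$. At a given step the latter has probability $O(\eta^{9/16})$. Given that candidate, failure has probability $O(\eta^{1/2})$ by Lemma 1.

Together these have probability $O_*(\eta^{17/16})$. By (14), their contribution is
$$\lesssim_*h^q\sum_{R=1,2,4,\dots}R^2\min\big(\eta^{17/16},\eta R^{-7/2}\big)\lesssim h^q\eta^{1+c}.$$
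This proves (13).

*Step 5: the bias.* Substituting (13) in (12) gives
$$h(1+O(h))A_1(x)=\Big(\frac{b_j(x+he_j)^2}{b_j(x)^2}-1\Big)A_2(x)+O_*(h^2E).$$
Lemmas 3 and 2(iv) give $A_2(x)=A_2^\infty(x)+O(h^2\eta^c)$. Hence
$$A_1(x)=m_{s,K}h^2\,\partial_j(b_j^2)(x)+O_*(hE).$$

Now expand $f$ about $x$ and average over the terminal node. The linear term in direction $j$ is $\partial_jf(x)A_1(x)$. By (9) and the same two lemmas, the quadratic terms total $m_{s,K}h^2\sum_jb_j^2\,\partial_j^2f+O(h^2\eta^c)$. The remainder is $O(h^{2+\alpha})$. The leading terms add to
$$m_{s,K}h^2\sum_j\partial_j(b_j^2\,\partial_jf)=h^2B(x).$$
For a Lipschitz gradient, the same identity gives $A_1(x)=O_*(h\eta)$, and the first-order Taylor remainder is $O(h^2)$. □

### The effect of the sample

Put $\rho=k^{-1/2}$, $\rho_t=(n|t|)^{-1/2}$ and $\lambda=\rho/h$. By (1), each of $h,\rho,\lambda$ is at most $n^{-c}$.

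Consider rectangles $Q\subset[0,1]^p$ that restrict at most $\log^2n+1$ coordinates. Let $N(Q)$ be the number of cases in $Q$, $f_Q$ the average of $f$, and $L(Q)$ the longest strong side. On an event $\mathscr E$ of probability at least $1-n^{-10}$, we have $\max_i|\varepsilon_i|\lesssim_*1$ and, for all such $Q$,
$$\big|N(Q)-n|Q|\big|+\Big|\sum_{\mathbf X_i\in Q}\varepsilon_i\Big|+\frac1{L(Q)}\Big|\sum_{\mathbf X_i\in Q}(f(\mathbf X_i)-f_Q)\Big|\lesssim_*(1+n|Q|)^{1/2}.\tag{15}$$
To see this, apply Bernstein's inequality to the $\exp(O(\log^3n))$ such rectangles on a grid of mesh $n^{-3}$. With the required probability, each one-coordinate grid slab contains $O(1)$ cases, which extends the bound to all $Q$.

From now on we fix data in $\mathscr E$. Unless stated otherwise, probabilities refer to the split-points. Set $\hat\Gamma=0$ if a daughter is empty, and note that $\Gamma=0$ for a noisy variable. For nodes with $|t|\ge h^s/2$ and all cuts,
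$$|\hat\Gamma-\Gamma|\lesssim_*\rho_t.\tag{16}$$
Indeed, if both expected daughter sizes exceed a large power of $\log n$, apply (15) to each count and mean. Otherwise both gains are $O_*(\rho_t)$.

The *reduced path* uses only the strong candidates, maximizes $\hat\Gamma$, and stops at volume at most $h^s$. Lemma 2(i)–(iii) apply to it with $\rho_0=O_*(\rho)$. Let $\hat W(t)$ be the expected average of $f-f(x)$ over its terminal node, starting from $t$.

For the reduced path from the root and a small $c_1>0$,
$$\mathbb P\{L(\tau)>h^{c_1}\}\lesssim h^{2+2c_1}.\tag{17}$$
The event is impossible when $s=1$. For $s\ge2$, it forces a side shorter than $h^{1+2c_1}$. Two cuts within that distance must then be made while $L>h^{c_1}$. Since $h^{1+2c_1}\ge\rho_0$ for small $c_1$, two applications of Lemma 2(ii) give (17).

**Lemma 5** *Let $\bar\varepsilon$ be the mean error in the actual terminal node of the test case. Then*
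$$\hat f(x)-f(x)=\hat W([0,1]^s)+\mathbb E\bar\varepsilon+O(\rho n^{-c}).$$
*The actual and reduced paths coincide with probability $1-O(n^{-c})$. The average of $\mathbb E\bar\varepsilon^2$ over the noisy test coordinates is $O_*(\rho^2)$.*

*Proof* Let the two paths share their strong candidates. They can part at a node $t$ in two ways.

- The largest strong gain is $O_*(\rho_t)$. By (A2) this has probability $O_*(\rho^2/L^2)$.
- A daughter has volume $h^s(1+O_*(\rho))$, so the stopping rules may disagree. This has probability $O_*(\rho h^s/|t|)$.

The total probability is $O_*(\lambda^2+\rho)$. Parting at $t$ changes the terminal mean of $f$ by $O(L(t))$. The expected change is therefore
$$\lesssim_*\rho\lambda+\rho\,\mathbb E\sum_tL(t)h^s/|t|,$$
where the sum is over nonterminal nodes of the reduced path.

Each summand is at most $1$. It exceeds $h^{c_1}$ only if $L>h^{c_1}$ and some side is shorter than $h^{1-c_1}$. By Lemma 2(ii), such a node is reached with probability $O(h^{1-2c_1})$. The expected change is thus $O(\rho n^{-c})$.

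On a common terminal node, the sample mean and the average of $f$ differ by $O_*(L(\tau)(1+n|\tau|)^{-1/2})$. Its expectation is $O(\rho n^{-c})$, by Cauchy–Schwarz, (17) and Lemma 2(iii).

For the last claim, the argument of Lemma 2(i) shows that the actual path has at most $\log^2n$ steps, except with probability $O(n^{-10})$. A step multiplies the volume by less than $z$ with probability $O(z)$. For a strong cut, this holds because the candidates are uniform. For a noisy cut, it holds because the test coordinate is uniform on the current side. The actual terminal node $Q$ thus has $|Q|\le zh^s$ with probability $O_*(z)+O(n^{-10})$. Finally, (15) gives $\bar\varepsilon^2\lesssim_*(1+n|Q|)^{-1}$, and integration proves the claim. □

**Lemma 6** *For every local box $t\ni x$, $\hat W(t)-W(t)=O_*(\rho)$. There are nonrandom functions $\kappa_n'$, converging in $L^2$ to the second term of (3), such that uniformly over local boxes with $d(t)\ge h^{1/2}$,*
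$$\hat W(t)-W(t)=\frac1k\sum_i\kappa_n'(\mathbf y_i)\,\varepsilon_i+O(\rho n^{-c}).$$
*For these boxes, the rescaled terminal node of the reduced path is within $O(n^{-c})$ of the canonical limit in total variation.*

*Proof* *Step 1: telescoping.* Let $P$ and $\hat P$ be the transition kernels of the population and reduced paths. Since $PW=W$ on nonterminal nodes,
$$\hat W(t)-W(t)=\mathbb E\sum_{t'}(\hat P-P)W(t'),\tag{18}$$
where the sum is over nonterminal nodes of the reduced path.

Suppose the largest gain at $t'$ lies in $(g_0/2,g_0]$. By (16) and Lemma 1, this occurs together with a difference of winners with probability $\lesssim_*(g_0/L)^2\min(1,\rho_{t'}/g_0)$. Summing over dyadic $g_0$ gives
$$\mathbb P\{\text{winners differ, largest gain}\le g\}\lesssim_*\rho_{t'}\,g/L^2.\tag{19}$$
On the daughters, $|W|\lesssim L$. Each term of (18) is therefore $O_*(\rho_{t'})$, which proves the first claim.

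By (19), the reduced and population paths coincide except with probability $O_*(\lambda)$. Lemma 3 now proves the last claim.

*Step 2: regular nodes.* Choose $\zeta=n^{-\theta}$ and $Z=\zeta^{-\theta'}$, with $\theta,\theta'>0$ sufficiently small. Call a rescaled node *regular* if $1<|t'|\le Z$ and $I(t')\le Z$.

Nodes of rescaled volume above $Z$ contribute $O_*(\rho Z^{-1/2})$ to (18). By the coupling just described, the other nodes agree with those of the canonical limit, except with probability $O(n^{-c})$. Using (10), Lemma 2(i) and Cauchy–Schwarz, we may replace (18) by
$$\int_{\text{regular}}(\hat P-P)W\,d\mu$$
with error $O(\rho n^{-c})$.

On a daughter of a regular node, $W=\Lambda(x)hW^0+O_*(L^2)$, with $L$ in the original units. This follows from Taylor's formula and the coupling with a linear path used in Lemma 3. By (19), replacing $W$ by $\Lambda(x)hW^0$ costs another $O(\rho n^{-c})$.

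Fix a regular node. Use rescaled coordinates and divide all gains by $\Lambda(x)h$. Let $\Gamma^0$ be the canonical gain. The maxima $M_j$, and the functions $F_j,H,r$, now refer to $\Gamma^0$. Define
$$e(\xi)=\frac1{\Lambda(x)h}\cdot\frac1{k|t'|}\sum_i\psi_\xi(\mathbf y_i)\,\varepsilon_i .$$
By (6) and (7), $\Gamma=\Gamma^0+O(Z^Ch)$ and $\partial_u\Gamma^2=\partial_u(\Gamma^0)^2+O(Z^Ch)$. Let $u,u'\in[a,1-a]$, with $a$ at least a fixed power of $\zeta$. Applying (15) to the daughters and to the slab between the two cuts gives
$$\hat\Gamma=\Gamma+e+O_*\big((Z/a)^C\lambda(h+\rho)\big),\qquad|e(j,u)-e(j,u')|\lesssim_*a^{-C}\lambda\big(|u-u'|^{1/2}+\rho\big).\tag{20}$$
The absolute value in $\hat\Gamma$ plays no role here, because $\Gamma$ is much larger than the perturbation.

*Step 3: exceptional cuts.* Call a cut *exceptional* if $\Gamma^0$ is within $\zeta$ of $0$ or of some $M_j$. We bound the probability that the winners differ and one of them is exceptional. Levels near $0$ contribute $O_*(Z^C\lambda\zeta)$, by (19).

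Near $M_j$, the two winners have gains within $3\zeta$ of $M_j$ and within $O_*(\lambda)$ of each other. Suppose one is on a side other than $j$. The maxima are separated by at least $Z^{-C}$, so its gain has density $O(Z^C)$ at these levels. The other gain lies at these levels with probability $O(Z^C\zeta^{1/2})$. This case has probability $O_*(Z^C\lambda\zeta^{1/2})$.

If both are on side $j$, their positions are within $O(Z^C\zeta^{1/2})$ of $1/2$. By (20), their order can change only if their gains are within $O_*(Z^C\lambda\zeta^{1/4})$. By Lemma 1, this has probability $O_*(Z^C\lambda\zeta^{1/4})$.

Since $|W^0|\lesssim Z^C$ on the daughters, exceptional cuts contribute $O(\lambda n^{-c})$ to $(\hat P-P)W^0$.

*Step 4: linearization.* Fix a nonexceptional cut $\xi=(j,u)$ and put $g=\Gamma^0(\xi)$. Compare it with one uniform candidate on side $j'$.

By unimodality, the empirical and population comparisons can differ only near the solutions of $\Gamma(j',\cdot)=\Gamma(\xi)$. These windows lie within $O_*(\zeta^{-C}(\lambda+h))$ of the cuts $\xi'\in\Xi(g)$ on side $j'$. On each window, (20) and the choice of $\theta$ give
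$$\hat\Gamma-\Gamma=e(\xi')+O(\lambda n^{-c}),\qquad\partial_u\Gamma=\partial_u\Gamma^0(\xi')\,(1+O(n^{-c})).$$
Here $c$ stays bounded below as $\theta$ decreases, so further factors $\zeta^{-C}$ can be absorbed. The probability that $\xi$ beats this candidate therefore changes by
$$\sum_{\xi'\in\Xi(g)\text{ on side }j'}\frac{e(\xi)-e(\xi')}{|\partial_u\Gamma^0(\xi')|}+O(\lambda n^{-c}),$$
however ties are broken.

Multiply over the other $sK-1$ candidates. The probability that a candidate at $\xi$ wins changes by
$$\frac{H(g)}{F_j(g)}\sum_{\xi'\in\Xi(g)}r(\xi')\Big(1-\frac{\mathbf 1_{\{j=j'\}}}K\Big)\big(e(\xi)-e(\xi')\big)+O(\lambda n^{-c}).$$
Multiply by $KW^0(t'^{\,\xi})$, integrate over $u$, and sum over $j$. Change variables from $u$ to $g$ and symmetrize in $\xi,\xi'$. After multiplication by $\Lambda(x)h$, the result is $k^{-1}\sum_i\kappa_{t'}(\mathbf y_i)\varepsilon_i+O(\rho n^{-c})$, with (2) restricted to nonexceptional levels.

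Define $\kappa_n'$ by integrating these restricted functions over regular nodes. The absolute convergence proved in Theorem 1 gives the stated $L^2$ limit. □

### The main theorems

**Proof of Theorem 2** Run the reduced path from the root. Call a cut a *top cut* if it is made while $L>r_0$, and let $t_0$ be the first node with $L\le r_0$.

Let $\mathscr D$ be the event that top cuts reduce some side to length at most $h$. It includes the event that the path stops before reaching $t_0$. Lemma 2(ii) gives $\mathbb P(\mathscr D)\lesssim h^2$. By (17), $\mathscr D$ contributes $O(h^{2+c})$ to $\hat W([0,1]^s)$. Expectations involving $t_0$ are taken off $\mathscr D$ from now on. Lemma 2(ii) also gives
$$\mathbb P\{d(t_0)\le\delta\}\lesssim\delta\qquad(\delta\ge h).\tag{21}$$

*The random part.* By (21) and Lemma 6,
$$\hat W([0,1]^s)=\mathbb EW(t_0)+\frac1k\sum_i\kappa_n'(\mathbf y_i)\varepsilon_i+O(\rho n^{-c}+h^{2+c}).$$
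By Lemmas 5 and 6, the actual terminal node can be coupled to equal the rescaled canonical $\tau$, except with probability $O(n^{-c})$. By Lemma 2, the same error bound allows us to require $|\tau|\ge1/Z$ and $L(\tau)\le Z$ in canonical units. On these nodes, (15) gives
$$\bar\varepsilon=\frac1{k|\tau|}\sum_{\mathbf y_i\in\tau}\varepsilon_i+O_*(\rho^2Z).$$
The first term on the right, restricted to these nodes, has second moment $O_*(\rho^2)$ by Lemma 2(iii). Lemma 5 gives the corresponding bound for $\bar\varepsilon$. Cauchy–Schwarz on the discarded event now yields
$$\mathbb E\bar\varepsilon=\frac1k\sum_i\kappa_n''(\mathbf y_i)\varepsilon_i+o_p(\rho),$$
where $\kappa_n''$ is nonrandom and tends in $L^2$ to the first term of (3).

For a nonrandom $G\in L^2$, the variance of $k^{-1}\sum_iG(\mathbf y_i)\varepsilon_i$ over the data is $O(\|G\|_2^2/k)$. This uses $\prod_jb_j=1$ and $nh^s=k$. We may therefore replace $\kappa_n'+\kappa_n''$ by $\kappa$, with error $o_p(\rho)$.

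*The bias away from top cuts.* It remains to show that $\mathbb EW(t_0)=h^2B(x)+O(h^{2+c})$. Put $w=h^{1-\vartheta}$ and $w'=h^{2\vartheta}$, for a small $\vartheta>0$. Lemma 4 and (21) give
$$\mathbb E[W(t_0);\,d(t_0)\ge w]=h^2B(x)+O_*\big(h^2w+h^2(h/w)^c+h^{2+\alpha/4}\big).$$

*The bias near a top cut.* A top cut within $w$ can produce a conditional bias of order $h$. We show that cuts on opposite sides of $x$ cancel.

For $|\delta|<w$, cut the cube of radius $w'$ about $x$ at $z_j=x_j+\delta$, and start the linear path from the part containing $x$. Let $\Phi_j(\delta)$ be the expected average of $\nabla f(x)\cdot(z-x)$ over its terminal node. Lemma 2(iv) and reflection through $x$ give
$$|\Phi_j(\delta)|\lesssim h,\qquad\Phi_j(-\delta)=-\Phi_j(\delta).$$

Consider the first top cut within $w'$. If it exists and lies at $x_j+\delta$ with $|\delta|<w$, set $\Psi=\Phi_j(\delta)$. Otherwise set $\Psi=0$.

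If that cut is within $w$ and is the only top cut within $w'$, Lemmas 3 and 2(iv) give $W(t_0)=\Psi+O(h(w/w')^{\gamma/3})$. Two distinct top cuts, one within $w$ and the other within $w'$, occur with probability $O(ww')$. Since $|W(t_0)|\lesssim h$ off $\mathscr D$,
$$\mathbb E[W(t_0);\,d(t_0)<w]=\mathbb E\Psi+O\big(hw(w/w')^{\gamma/3}+hww'\big).$$

Now consider a node with $L>r_0$ and $d(t)\ge w'$. By (7), the gains of cuts at $x_j\pm\delta$ are within $O(w^{1/2})$ of each other. By (16) and (A3), their probabilities of winning differ by $O((w^{1/2}/w')^{\gamma_0})$. Each candidate has density at most $1/w'$, and the expected number of top cuts is bounded. Since $\Phi_j$ is odd,
$$|\mathbb E\Psi|\lesssim\frac{hw}{w'}\Big(\frac{w^{1/2}}{w'}\Big)^{\gamma_0}.$$
For small $\vartheta$, all these errors are $O(h^{2+c})$. With Lemma 5, this proves (5).

*The limit law.* The sum $k^{-1/2}\sum_i\kappa(\mathbf y_i)\varepsilon_i$ has i.i.d. centered terms. By a change of variables and dominated convergence, its variance tends to $\sigma^2(x)v_{s,K}$. Its Lindeberg sum at level $\delta$ is at most
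$$\int\kappa(y)^2\,\sup_{\mathbf z}\mathbb E\big[\varepsilon^2;\ |\varepsilon\,\kappa(y)|>\delta\sqrt k\ \big|\ \mathbf X=\mathbf z\big]\,dy .$$
This tends to zero because $\kappa\in L^2$ and the errors are uniformly sub-Gaussian. □

**Proof of Theorem 3** By (6), condition (A2) holds uniformly on $\mathscr F_M$ for every $K$. The radius $r_0$ can also be chosen uniformly. Lemmas 1–3 and 5, the second statement of Lemma 4, and the first statement of Lemma 6 need only a Lipschitz gradient and do not use (A3).

Define $t_0$ and $\mathscr D$ as above. Off $\mathscr D$, Lemmas 2(iv) and 4 give $|W(t_0)|\lesssim_*\min(h,h^2/d(t_0))$. By (21), its expectation is $O_*(h^2)$. Hence, on $\mathscr E$,
$$|\hat f(x)-f(x)|\lesssim_*h^2+\rho+|\mathbb E\bar\varepsilon| .$$
Square this bound and apply the last claim of Lemma 5. The complement of $\mathscr E$ is negligible, since $|\hat f|\le\max_i|Y_i|$. Finally, $h^4\asymp\rho^2\asymp n^{-4/(4+s)}$. □

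**Proof of Proposition 1** If $f$ is $C^1$ and no partial derivative vanishes on the cube, (6) gives (A2) for every $K$.

(a) The proof of Lemma 1 applies to all boxes. A gain on side $j$ therefore falls in an interval of length $\delta$ with probability $O((\delta/\ell_j)^{1/2})$. This gives (A3).

(b) By (6), $G(u)=\Gamma(j,u)^2/\ell_j^2$ is analytic on $[0,1]$. It and its derivatives depend continuously on $t$ in the compact family of possibly degenerate boxes containing $x$. It vanishes at $0$ and $1$. It is not identically zero, because the average of $\partial_jf$ over the section $z_j=x_j$ is nonzero.

By compactness, there is an $N$ such that at every $u$, some derivative of $G$ of order between $1$ and $N$ exceeds a fixed $c$ in absolute value. On an interval where $|G^{(a)}|\ge c$, the set $\{|G-g|\le z\}$ has measure $O(z^{1/a})$ (Carbery et al. 1999). Boundedly many such intervals cover $[0,1]$. Thus this set has measure $O(z^{1/N})$, uniformly in $g$ and $t$. This gives (A3), and it gives (A2) when $K\ge N$.

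(c) On side $j$, $m_R-m_L$ is a polynomial in $u$ of degree $q-1$. Its leading coefficient is a fixed nonzero multiple of $\ell_j^q$. The maximal gain $M_j$ is thus $\gtrsim\ell_j^q$. Using this for $L>r_0$ and Lemma 1 for $L\le r_0$, the longest side has $M_j\gtrsim L$.

Remez's inequality states that a nonzero polynomial $G$ of degree at most $2q$ satisfies $|G|\le z\sup_{[0,1]}|G|$ on a subset of $[0,1]$ of measure $O(z^{1/(2q)})$. Applied to $\Gamma^2$ on the longest side, it bounds the probability in (A2) by $Cz^{K/q}$. This suffices when $K\ge2q$.

For (A3), we may assume $\delta\le L$. At least one candidate remains on the longest side, so the largest remaining gain is below $\sqrt{\delta L}$ with probability $O((\delta/L)^{1/(2q)})$. Above that level, only sides with $M_i\ge\sqrt{\delta L}$ matter. On each of them, $\sup|\Gamma^2-g^2|\ge M_i^2/2$ for every $g$. Remez's inequality bounds the probability of an interval of length $\delta$ by $C(\delta/M_i)^{1/(2q)}\le C(\delta/L)^{1/(4q)}$. □
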